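# Agnostic Blind Ensemble Classification with Any Number of Annotators

Claude

*Autonomous unpublished manuscript*

*Abstract*—Blind ensemble classifiers usually assume that annotators are independent given the true class. This paper bounds the cost of violating that assumption, uniformly in the number $M$ of annotators. Suppose that the data law is within total variation $\varepsilon$ of a conditionally independent model with $K$ classes, and that an adversary overwrites a further $\varepsilon$ fraction of the data. Suppose also that, under the model, the votes of three known disjoint committees are correct on every class with probability at least $1/2+\delta$, for a fixed $\delta>0$. Given $\varepsilon$, $\delta$ and polynomially many unlabeled data, a polynomial-time algorithm recovers the whole model to total variation $O(\varepsilon\log^2(K/\varepsilon))$, and classifies within the same margin of the Bayes error. This is optimal up to the logarithmic factor. Nothing further is assumed about the priors or the individual confusion matrices. For each fixed $t$, a second polynomial-time algorithm attains $O(\varepsilon^{1-1/t})$, with no dependence on $K$ either. Under the same assumptions, every rule computed from moments of order $o(\sqrt M)$ can lose a constant, and so can maximum likelihood.

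## I. INTRODUCTION

A blind combiner receives the answers of $M$ annotators on $N$ data, sees no true label, and must assign each datum to one of $K$ classes. Most combiners rest on the Dawid–Skene model [2], in which annotators answer independently given the class. Traganitis, Pagès-Zamora and Giannakis [1] fit this model by matching moments up to order three, and then apply the maximum a posteriori (MAP) rule. Their analysis takes the model to be exact, and they leave dependent and adversarial behavior as open directions.

In practice the model is not exact. Some data mislead all annotators at once, and some answers are manipulated. If such data have probability $\varepsilon$, every moment can move by $\varepsilon$. A large ensemble, however, may owe its accuracy to advantages of order $1/\sqrt M$ per annotator. Estimating every confusion matrix to accuracy $O(\varepsilon)$ then says nothing about the resulting classifier. The question is whether a blind combiner can stay close to the optimal classifier, with a loss that does not grow with $M$.

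We show that it can, in polynomial time, provided that three known disjoint committees cast informative votes. It is enough that each committee's majority vote be right with probability at least $1/2+\delta$ on every class. Individual annotators may be nearly random, worse than random, or rank deficient. For fixed $\delta$, the excess error over the Bayes classifier is $O(\varepsilon\log^2(K/\varepsilon))$ (Theorem 1 and Corollary 1). We also show that neither low-order moment matching nor maximum likelihood has such a guarantee (Theorem 2).

The method has two stages. First, a convex program turns a committee's vote into *signed* labels, whose weighted averages behave like averages over a true class. Second, the responses to each class are estimated jointly from these signed data.

The second stage is the main difficulty. Outliers with positive and negative weights can cancel in the second moments while still shifting the mean. Taking absolute values prevents this, but brings back a constant mass of legitimate data from other classes, behind which outliers can hide. We predict that mass from the current estimate of the whole model and subtract its second moments. Up to logarithmic factors, an estimate with error $\Delta\ge\varepsilon$ then yields one with error $\sqrt{\varepsilon\Delta}$.

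Section II states the problem and reviews earlier work. Section III develops the algorithm, Section IV gives its guarantees, and Section V gives the negative results. Section VI concludes. Appendix A covers implementation, and Appendix B contains the proofs.

**Notation:** $[K]=\{1,\dots,K\}$. The entrywise $\ell_1$ norm is $|\cdot|_1$, and $\|\mathbf A\|_{1\to1}$ is the largest $\ell_1$ norm of a column. Thus $|\mathbf A\mathbf X\mathbf B^\top|_1\le\|\mathbf A\|_{1\to1}\|\mathbf B\|_{1\to1}|\mathbf X|_1$. Positive and negative parts are $(\cdot)^\pm$, total variation distance is $d_{\rm TV}$, and $\delta_x$ is the unit mass at $x$. The letter $C$ denotes an absolute constant that may change between occurrences.

## II. PROBLEM STATEMENT AND PRELIMINARIES

A datum has a label $Y\in[K]$ and responses $f=(f_1,\dots,f_M)\in[L]^M$, where $K,L\ge2$. Usually $L=K$. Larger alphabets allow abstentions, or let a known group of dependent annotators be treated as one. A *model* is a law

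$$P(k,f)=\pi_k\prod_{m=1}^M\Gamma_m(f_m,k)\tag{1}$$

with priors $\boldsymbol\pi$ and column-stochastic confusion matrices $\boldsymbol\Gamma_m$. Put $\boldsymbol\Pi={\rm diag}(\boldsymbol\pi)$.

The actual law $Q$ of $(Y,f)$ need not be a model. A classifier $\hat y$ has error $P_e(\hat y;Q)=Q(\hat y(f)\ne Y)$. The minimum over all classifiers is the Bayes error $P_e^*(Q)$. The goal is to approach it using responses alone.

### A. Prior work

For an exact model, the parameters can be fitted by expectation-maximization [2], spectral methods [3], [4], coupled tensor factorization [1], or pairwise co-occurrences [5]. The use of three groups of annotators comes from [4]. Estimation rates for well-specified multiview tensors are studied in [6]. Noise-tolerant tensor decompositions [7], [8] address perturbed moments, but Theorem 2 shows that no processing of low-order moments solves the present problem.

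Work on dependent [9] and adversarial [10], [11] annotators restricts *which annotators* depart from the model. Here all of them may depart from it, on an unknown part of the data. The two settings are complementary.

The closest results come from robust statistics. Diakonikolas et al. [12] introduced filtering. They obtained dimension-free error $O(\sqrt{\varepsilon\log(1/\varepsilon)})$ for one binary product distribution, and error of order $\varepsilon^{1/6}$ for a mixture of two whose probabilities are bounded away from $0$ and $1$. Arulandu et al. [13] reached $O(\varepsilon\log(1/\varepsilon))$ for one binary product distribution. Those results need no committees. With committees, we obtain a nearly linear rate for any number of components, arbitrary probabilities and arbitrary finite alphabets.

Several ingredients are borrowed. Inverting a confusion matrix to debias noisy labels is standard [14], and was combined with three views in [15]. Symmetrization of views is from [3], and inverses bounded in $\ell_1$ are from [16]. The norm (2) and its relaxation are close to those of [13]. The bounded Hellinger tests are those of $\rho$-estimation [17], the sum-of-squares moment bounds follow [18], [19], and iterative refinement is familiar from robust covariance estimation [20].

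### B. Distances between product distributions

Consider a block of at most $M$ annotators. Let $\mathbf e(x)$ stack the indicator vectors of their responses $x$. A product distribution $p$ is identified with the vector $\mathbb E_p\mathbf e(x)$, whose coordinates $i$ are annotator–response pairs. Define

$$h(p,q)=\sum_i(\sqrt{p_i}-\sqrt{q_i})^2\le2M .$$

For $D\ge1$, define

$$\Psi(q,D)=\Big\{\psi:\max_i|\psi_i|\le1,\ \sum_iq_i\psi_i^2\le D\Big\},\qquad\|z\|_{q,D}=\max_{\psi\in\Psi(q,D)}\langle\psi,z\rangle.\tag{2}$$

**Lemma 1.** *Let $p,q,q'$ be product distributions with $h(p,q)\le D$.*

*(a) If $\|q'-p\|_{q,D}\le D/4$, then $h(p,q')\le D/2$.*

*(b) If $D=1$, then $d_{\rm TV}(p,q')\le6\|q'-p\|_{q,1}$.*

For $\psi\in\Psi(q,D)$, the matrix $\psi\psi^\top$ lies in the convex set

$$\mathcal X(q,D)=\Big\{\mathbf X\succeq0:\max_iX_{ii}\le1,\ \sum_iq_iX_{ii}\le D\Big\}.$$

Each $\mathbf X$ in this set defines a score $Z_{\mathbf X}(x)=\|\mathbf X^{1/2}(\mathbf e(x)-q)\|_2\le2M$.

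**Lemma 2.** *Let $\mathbf X\in\mathcal X(q,D)$, and let $r$ be a product distribution with $h(r,q)\le D$. Then, for $u>0$,*

$$\|\mathbf X^{1/2}(r-q)\|_2\le\sqrt{10D\,h(r,q)},\qquad r\big(\|\mathbf X^{1/2}(\mathbf e(x)-r)\|_2\ge u\big)\le2e^{-u^2/(8D+4u)}.$$

*In particular, $r(Z_{\mathbf X}\ge u)\le2e^{-u/12}$ for $u\ge8D$.*

## III. AGNOSTIC ENSEMBLE CLASSIFICATION

The algorithm is given $\varepsilon\in(0,1/2)$ and $\kappa\ge1$. We assume that the following hold for some model $P$.

**As1.** The $N$ data are drawn independently from a law $Q$ with $d_{\rm TV}(Q,P)\le\varepsilon$. An adversary who sees all of them may then replace up to $\varepsilon N$ response vectors.

**As2.** There are known disjoint committees $\mathcal M_1,\mathcal M_2,\mathcal M_3\subset[M]$. Committee $i$ casts a vote $g_i\in[K]$, which is a known, efficiently computable function of its members' responses. The matrices $A_i(j,k)=P(g_i=j\mid Y=k)$ satisfy

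$$\|\mathbf A_i^{-1}\|_{1\to1}\le\kappa,\qquad A_i(k,k)\ge A_i(j,k)+1/\kappa\quad(j\ne k).$$

If every vote is correct with probability at least $1/2+\delta$ on every class, diagonal dominance gives As2 with $\kappa=1/(2\delta)$. For example, let $K=2$, and let each committee have $n$ members whose average accuracy on each class is at least $1/2+1/\sqrt n$. By Hoeffding's inequality, majority votes satisfy As2 with $\kappa=2$.

### A. Signed labels from a convex program

Let $\underline T$ be the joint probability tensor of $(g_1,g_2,g_3)$ under $P$. Let $\underline{\hat T}$ be its empirical version, with pairwise marginals $\hat{\mathbf R}_{ij}$. First solve the linear program

$$\mathbf V\in\arg\min_{\|\mathbf V\|_{1\to1}\le\kappa}|\hat{\mathbf R}_{13}\mathbf V^\top-\hat{\mathbf R}_{12}|_1\tag{3}$$

and put $\mathbf H_v=\underline{\hat T}(v,:,:)\mathbf V^\top$. Then solve the semidefinite program

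$$\begin{aligned}\max_{\mathbf W,\{\boldsymbol\Phi_j\}}\quad&{\rm tr}(\mathbf W\hat{\mathbf R}_{12})-2\kappa^2\sum_{j=1}^K\Big|\sum_{v=1}^KW(j,v)\mathbf H_v-\boldsymbol\Phi_j\Big|_1\\ \text{s.to}\quad&\mathbf 1^\top\mathbf W=\mathbf 1^\top,\quad\|\mathbf W\|_{1\to1}\le\kappa,\quad\boldsymbol\Phi_j\succeq0.\end{aligned}\tag{4}$$

The penalty forces $\mathbf W\mathbf A_1$ to be nearly nonnegative, and hence nearly a randomized relabeling of the true class. By As2, the relabeling that agrees most often with the second committee is the identity.

**Proposition 1.** *Under As2, if $|\underline{\hat T}-\underline T|_1\le\xi$, every solution of (4) satisfies $|(\mathbf W\mathbf A_1-\mathbf I)\boldsymbol\Pi|_1\le44\kappa^6\xi$.*

Call the solution $\mathbf W_1$, and obtain $\mathbf W_2$ by exchanging committees 1 and 2. The possibly negative number $W_i(k,g_i)$ stands in for the indicator of $Y=k$ when we average functions of annotators outside $\mathcal M_i$.

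### B. Estimating one class from signed data

Suppose that points $x_n$ carry real weights $\omega_n$ with $\sum_n\omega_n=1$. Write

$$\nu=\sum_n\omega_n\delta_{x_n},\qquad\mu=\sum_n|\omega_n|\delta_{x_n},\qquad\Lambda=\sum_n|\omega_n|.$$

Let $\mathcal F(J,s)$ consist of the intersections of at most $J$ sets of the form $\{x:u(\mathbf e(x))>0\}$, where $u$ is a polynomial of degree at most $s$. For such a family, put $\|\nu\|_{\mathcal F}=\sup_{\mathcal S\in\mathcal F}|\nu(\mathcal S)|$. We seek a product distribution $p$, knowing only that $\|\nu-p\|_{\mathcal F}$ is small.

The natural norm for this task depends on $p$. Alg. 1 therefore refines the estimate and the norm together.

---
**Algorithm 1** Estimation of one class

**Input:** Points $x_n$, weights $\omega_n$, and a filter

1. Let $q$ be uniform.
2. For $D=2^{\lceil\log_22M\rceil},\dots,4,2,1$:
   - Obtain a set $\mathcal S$ from the filter at $(q,D)$.
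   - Put $y=q+\sum_{n:x_n\in\mathcal S}\omega_n(\mathbf e(x_n)-q)$.
   - Replace $q$ by a product distribution $q'$ minimizing $\|q'-y\|_{q,D}$.
3. Return $q$.
---

A filter is *$\alpha$-accurate* if $\|y-p\|_{q,D}\le\alpha D$ whenever $D\ge1$ and $h(p,q)\le D$.

**Lemma 3.** *With an $\alpha$-accurate filter, the output of Alg. 1 is within total variation $12\alpha$ of $p$.*

### C. Filtering against a reference

The first filter also receives a *reference* $\rho=\sum_{j=1}^K\rho_jr_j$. This is a known nonnegative combination of product distributions, intended to predict $\mu$. Put $\lambda=c_0\log(K/\varepsilon)$, where $c_0$ is a sufficiently large absolute constant, and put $R=8\lambda D$.

**Filter A.**

1. Call $j$ *far* if $h_j:=h(r_j,q)>\lambda D$. For each far $j$, define $\psi^j=(\sqrt{r_j}-\sqrt q)/(\sqrt{r_j}+\sqrt q)$ coordinatewise, with $0/0=0$. Start from
$$\mathcal S=\{x:\langle\psi^j,\mathbf e(x)-q\rangle<h_j/2\text{ for all far }j\}.$$
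Let $\rho'$ be $\rho$ with its far terms deleted.
2. Maximize, to additive accuracy $\varepsilon$, the linear function
$$F(\mathbf X)=\int_{\mathcal S}Z_{\mathbf X}^2\,d\mu-\int_{\mathcal S}Z_{\mathbf X}^2\,d\rho',\qquad\mathbf X\in\mathcal X(q,D).\tag{5}$$
3. If some $u\ge R$ satisfies $\mu(\mathcal S\cap\{Z_{\mathbf X}\ge u\})\ge\varepsilon u^{-3}$, delete $\{Z_{\mathbf X}\ge u\}$ from $\mathcal S$ and go to step 2. Otherwise return $\mathcal S$.

Deletion depends on $x$ and not on its weight. It therefore preserves the cancellation of the other classes in $\nu$, however much of those classes is deleted.

**Proposition 2.** *Let $\mathcal F=\mathcal F(K+8M^3\varepsilon^{-2}+1,2)$. Suppose that $\Lambda\le1/\varepsilon$, $\sum_j\rho_j\le1/\varepsilon$, $\|\nu-p\|_{\mathcal F}\le\eta$ and $\|\mu-\rho\|_{\mathcal F}\le d$. Then Filter A makes at most $8M^3\varepsilon^{-2}$ deletions, and is $\alpha$-accurate with*

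$$\alpha=32\lambda\sqrt{a(a+d)},\qquad a=\eta+3\varepsilon .$$

The filter needs to know neither $\eta$ nor $d$.

### D. Removing the dependence on the number of classes

The second filter uses higher moments in place of a reference. Fix an integer $t\ge2$ and put $b=(16tD)^{2t}$. The filter searches over degree-$4t$ pseudo-expectations $\tilde{\mathbb E}$ on $\Psi(q,D)$, which are defined in Appendix A.

**Filter B.** Start with $\mathcal S$ equal to the whole space.

1. Choose $\tilde{\mathbb E}$ to maximize $\int_{\mathcal S}\tau\,d\mu$, where $\tau(x)=\tilde{\mathbb E}\langle\psi,\mathbf e(x)-q\rangle^{2t}$.
2. If some $\theta>0$ satisfies $\mu(\mathcal S\cap\{\tau\ge\theta\})\ge\Lambda b^2/(\varepsilon\theta^2)$, delete $\{\tau\ge\theta\}$ from $\mathcal S$ and go to step 1. Otherwise return $\mathcal S$.

**Proposition 3.** *Let $\mathcal F=\mathcal F(M^{4t}+1,2t)$, and suppose that $\|\nu-p\|_{\mathcal F}\le\eta$. Then Filter B makes at most $M^{4t}$ deletions, and is $\alpha$-accurate with*

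$$\alpha=128\,t\,(\Lambda/\sqrt\varepsilon)^{1/(2t)}(\eta+\varepsilon)^{1-1/(2t)}.$$

### E. The complete scheme

Committee 1 supplies signed labels for the block $\mathcal B_1=[M]\setminus\mathcal M_1$. Committee 2 supplies them for $\mathcal B_2=\mathcal M_1$.

---
**Algorithm 2** Agnostic blind ensemble classification

**Input:** Responses, committee rules, $\varepsilon$, $\kappa$, and a choice of filter

1. Compute $\mathbf W_1$ and $\mathbf W_2$ from (3) and (4).
2. For $i=1,2$:
   - Let $v_n$ be the vote of committee $i$ on datum $n$, and let $x_n$ be the responses in $\mathcal B_i$.
   - Put $w_k=N^{-1}\sum_nW_i(k,v_n)$ and $\hat{\boldsymbol\Theta}=(\hat{\mathbf R}_{i,3-i}\mathbf W_{3-i}^\top)^+$.
   - For each class $k$ with $w_k>0$, define
$$\omega_n^{(k)}=\frac{W_i(k,v_n)}{Nw_k},\qquad\rho_j^{(k)}=\frac1{w_k}\sum_v|W_i(k,v)|\,\hat\Theta(v,j).$$
   Call such a class *active* if $\sum_n|\omega^{(k)}_n|\le1/\varepsilon$ and $\sum_j\rho_j^{(k)}\le1/\varepsilon$.
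   - Let $r_1,\dots,r_K$ be uniform, and make $\lceil\log_2(1/\varepsilon)\rceil$ passes. A pass simultaneously replaces each active $r_k$ by the output of Alg. 1 with weights $\omega^{(k)}$ and reference $\sum_j\rho_j^{(k)}r_j$.
   - For $m\in\mathcal B_i$, let column $k$ of $\hat{\boldsymbol\Gamma}_m$ be the $m$-th factor of $r_k$.
3. Put $\hat\pi_k\propto w_k^+$, using the weights from $i=1$.
4. Return the resulting model $\hat P$ and its MAP rule $\hat y(f)=\arg\max_k\hat P(k,f)$.
---

Filter B ignores the reference, so it needs only one pass.

## IV. PERFORMANCE ANALYSIS

### A. Accuracy of the estimated model

The distance below is between joint laws of the label and all $M$ responses. No permutation of the classes is involved.

**Theorem 1.** *Assume As1 and As2. Each statement below holds with probability at least $0.99$.*

*(a) There is a fixed polynomial $N_0$ such that, for $N\ge N_0(M,K,L,1/\varepsilon)$, Alg. 2 with Filter A runs in time polynomial in $N$ and returns*

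$$d_{\rm TV}(\hat P,P)\le C\kappa^7\,\varepsilon\log^2(K/\varepsilon).\tag{6}$$

*(b) For every integer $t\ge2$ and $N\ge(ML)^{Ct}K^3/\varepsilon^2$, Alg. 2 with Filter B runs in time polynomial in $N$ and returns*

$$d_{\rm TV}(\hat P,P)\le C\kappa^6\,t\,\varepsilon^{1-1/t}.\tag{7}$$

Taking $t$ of order $\log(1/\varepsilon)$ in (b) gives error $O(\kappa^6\varepsilon\log(1/\varepsilon))$. The required time and sample size are then polynomial in $M,K,L$ for each fixed $\varepsilon$.

### B. MAP classifier performance

**Corollary 1.** *Whenever (6) or (7) holds, $P_e(\hat y;Q)-P_e^*(Q)$ obeys the same bound, with a larger $C$.*

The benchmark is a classifier that knows $Q$, including all dependence among the annotators.

**Remark 1.** A loss of order $\varepsilon$ is unavoidable. Take three perfect annotators, and move mass $\varepsilon$ to one response vector on which they disagree. Give that vector label 1 in one law and label 2 in another. Both laws have Bayes error zero, and their responses have the same distribution. Every blind method therefore has expected error at least $\varepsilon/2$ under one of them.

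## V. LIMITS OF MOMENT MATCHING AND MAXIMUM LIKELIHOOD

Alg. 2 repeatedly discards whole response vectors and recomputes its statistics. The next result shows that the low-order statistics of the unfiltered data do not suffice, even when they are known exactly.

**Theorem 2.** *Fix $\varepsilon\in(0,1/2)$, $K=L=2$ and $M=2n+3$. All the laws $Q$ below have $P_e^*(Q)\le2\varepsilon$. Each is within total variation $\varepsilon$ of a model that satisfies As2 with $\kappa=2$, and in which most annotators are better than random.*

*(a) If $\ell\ge1$ and $n\ge4\ell^2\varepsilon^{-2}\log(1/\varepsilon)$, there are laws $Q_+,Q_-$ under which every set of $\ell$ annotators has the same response distribution, and for which every classifier satisfies*

$$\tfrac12P_e(\hat y;Q_+)+\tfrac12P_e(\hat y;Q_-)\ge5/32-\varepsilon .$$

*(b) There are laws $Q$ such that, for any two-class model maximizing the expected log-likelihood of the responses, the MAP rule has error at least $(1-\varepsilon)/2-o(1)$ as $n\to\infty$.*

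Part (a) applies to every classifier selected from population moments of order at most $\ell$, whatever the loss function or computing budget. The case $\ell=3$ covers the method of [1]. Part (b) concerns the global optimum sought by expectation-maximization.

## VI. CONCLUSIONS AND FUTURE DIRECTIONS

Given three informative committee votes, an $\varepsilon$ violation of conditional independence costs a blind combiner only $\varepsilon$, up to logarithmic factors and a power of $\kappa$. The cost does not grow with the number of annotators.

The polynomials in Theorem 1 have high degree, and no numerical tests are reported. Open questions include: i) a practical version with near-optimal sample size; ii) removing $\log K$ from (6) while keeping a fixed polynomial running time; and iii) dependence that affects most data, which As1 does not cover.

## APPENDIX A
## ALGORITHM DETAILS

### A. Pseudo-expectations

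The constraint polynomials of $\Psi(q,D)$ are $1-\psi_i^2$ and $D-\sum_iq_i\psi_i^2$. Write $u\preceq v$ if $v-u$ is a sum of terms of degree at most $4t$, each of which is a square times a possibly empty product of constraint polynomials. Relations $0\preceq u\preceq v$ may be multiplied together as long as the degree stays at most $4t$.

A *pseudo-expectation* is a linear functional on polynomials of degree at most $4t$ that respects $\preceq$ and satisfies $\tilde{\mathbb E}1=1$. Evaluation at any point of $\Psi(q,D)$ is an example. These functionals form a bounded set described by a semidefinite program of size $(ML)^{O(t)}$.

### B. Algorithm complexity

Programs (3)–(5) and the projection in Alg. 1 are convex programs of polynomial size. We may assume $\kappa\le1/\varepsilon$, since otherwise Theorem 1 is trivial. Apart from (5), the proofs treat the programs as solved exactly; inverse-polynomial accuracy changes only the constants. In both filters, it suffices to try thresholds equal to observed scores.

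The coefficients of (5) that involve $\rho'$ are estimated by sampling from the known distributions $r_j$. Since $|X_{ii'}|\le1$, entrywise accuracy $\varepsilon/(4M^2L^2)$ is enough. The integrands are bounded by one and $\rho'$ has mass at most $1/\varepsilon$. Polynomially many draws therefore make all these estimates accurate with probability at least $0.995$.

Propositions 2 and 3 bound the number of deletions. These bounds give the running times in Theorem 1.

## APPENDIX B
## PROOFS

We repeatedly use the inequality

$$p_i\le2q_i+2(\sqrt{p_i}-\sqrt{q_i})^2.\tag{8}$$

**Proof of Lemma 1.** (a) Put $h'=h(p,q')$ and $\psi=(\sqrt{q'}-\sqrt p)/(\sqrt{q'}+\sqrt p)$. Then $|\psi_i|\le1$, $\langle\psi,q'-p\rangle=h'$ and $\sum_ip_i\psi_i^2\le h'$. By (8), $\sum_iq_i\psi_i^2\le2h'+2D$. Rescaling $\psi$ into $\Psi(q,D)$ gives

$$h'/D\le\tfrac14\sqrt{2+2h'/D},$$

which forces $h'/D\le1/2$.

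(b) Put $z=q'-p$ and $\beta=\|z\|_{p,1}$. By (8), $\Psi(p,1)\subset2\Psi(q,1)$, so $\beta\le2\|z\|_{q,1}$. It suffices to show that $d_{\rm TV}(p,q')\le3\beta$ when $0<\beta<1$. Define

$$\mathcal A=\{i:|z_i|>\beta p_i\},\qquad s_1=\sum_{i\in\mathcal A}|z_i|,\qquad s_2=\sum_{i\notin\mathcal A}z_i^2/p_i,$$

with $0/0=0$. Test $z$ against ${\rm sign}(z)1_{\mathcal A}$ and against $(z/(\beta p))1_{\mathcal A^c}$, each rescaled into $\Psi(p,1)$. This gives

$$s_1\le\beta\max\{1,\sqrt{s_1/\beta}\},\qquad s_2/\beta\le\beta\max\{1,\sqrt{s_2}/\beta\}.$$

Hence $s_1\le\beta$ and $s_2\le\beta^2$.

Let $\tilde r$ equal $p$ on $\mathcal A$ and $q'$ elsewhere. Normalize its entries for each annotator to obtain a product distribution $r$. We have $|\tilde r-q'|_1\le\beta$, and normalization moves $\tilde r$ by at most $\beta$ in $\ell_1$. Subadditivity of total variation over annotators gives $d_{\rm TV}(r,q')\le\beta$.

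For each annotator, $\sqrt r$ is the unit vector nearest to $\sqrt{\tilde r}$, and $\sqrt p$ is also a unit vector. Thus

$$h(r,p)\le4\sum_i(\sqrt{\tilde r_i}-\sqrt{p_i})^2\le4s_2\le4\beta^2.$$

Subadditivity of squared Hellinger distance gives $d_{\rm TV}(r,p)\le\sqrt{h(r,p)}\le2\beta$. □

**Proof of Lemma 2.** Column $i$ of $\mathbf X^{1/2}$ has norm $\sqrt{X_{ii}}\le1$. By (8), $\sum_ir_iX_{ii}\le4D$. The triangle and Cauchy–Schwarz inequalities give

$$\|\mathbf X^{1/2}(r-q)\|_2^2\le h(r,q)\sum_i2(r_i+q_i)X_{ii}\le10D\,h(r,q).$$

Bernstein's inequality in Hilbert space [21] states the following. A sum of independent centered vectors, each of norm at most $c$ and with total second moment at most $\sigma^2$, has norm at least $u$ with probability at most $2\exp(-u^2/(2\sigma^2+2cu))$. Apply it with one term per annotator, $c=2$ and $\sigma^2=4D$.

If $u\ge8D$, the mean has norm at most $u/2$. Applying the deviation bound at $u/2$ proves the last claim. □

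**Proof of Proposition 1.** Write $\mathbf A,\mathbf B,\mathbf C$ for $\mathbf A_1,\mathbf A_2,\mathbf A_3$, and $\mathbf b_k,\mathbf c_k$ for the columns of the last two. The matrix $\mathbf B\mathbf C^{-1}$ is feasible in (3), with objective at most $2\kappa\xi$. Hence $|\mathbf A\boldsymbol\Pi(\mathbf V\mathbf C-\mathbf B)^\top|_1\le4\kappa\xi$. Multiplying by $\mathbf A^{-1}$ gives $\sum_k\pi_k|\mathbf V\mathbf c_k-\mathbf b_k|_1\le4\kappa^2\xi$. Therefore

$$\sum_v\Big|\mathbf H_v-\sum_k\pi_kA(v,k)\mathbf b_k\mathbf b_k^\top\Big|_1\le5\kappa^2\xi.\tag{9}$$

Put $F^*=\sum_k\pi_kB(k,k)$. The choice $\mathbf W=\mathbf A^{-1}$, $\boldsymbol\Phi_j=\pi_j\mathbf b_j\mathbf b_j^\top$ is feasible in (4). By (9), its objective is at least $F^*-\kappa\xi-10\kappa^5\xi$.

Now take an optimal solution. Put $\mathbf G=\mathbf W\mathbf A$, whose columns sum to one. Let $s$ be the sum of the norms in (4), and define

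$$U_-=\sum_{j,k}\pi_kG(j,k)^-,\qquad U_+=\sum_{j\ne k}\pi_kG(j,k)^+ .$$

By (9),

$$\sum_j\Big|\sum_k\pi_kG(j,k)\mathbf b_k\mathbf b_k^\top-\boldsymbol\Phi_j\Big|_1\le s+5\kappa^3\xi.$$

Multiply each matrix by $\mathbf B^{-1}$ on the left and $\mathbf B^{-\top}$ on the right. Since $\mathbf B^{-1}\boldsymbol\Phi_j\mathbf B^{-\top}$ has a nonnegative diagonal, we obtain $U_-\le\kappa^2s+5\kappa^5\xi$. By the margin in As2,

$$F^*-{\rm tr}(\mathbf G\boldsymbol\Pi\mathbf B^\top)=\sum_{j\ne k}\pi_kG(j,k)\big(B(k,k)-B(j,k)\big)\ge U_+/\kappa-U_- .$$

The optimal objective is therefore at most $F^*-U_+/\kappa-U_-+\kappa\xi+10\kappa^5\xi$. Comparing with the lower bound gives $U_++U_-\le22\kappa^6\xi$. The columns of $\mathbf G-\mathbf I$ sum to zero, so $|(\mathbf G-\mathbf I)\boldsymbol\Pi|_1\le2(U_++U_-)$. □

**Proof of Lemma 3.** We may assume $\alpha\le1/8$, since otherwise $12\alpha>1$. Initially $h(p,q)\le2M\le D$. Because $p$ is a candidate in the projection, $\|q'-p\|_{q,D}\le2\alpha D\le D/4$. Lemma 1(a) then maintains $h(p,q)\le D$ when $D$ is halved. In the last iteration $D=1$, and Lemma 1(b) gives the claim. □

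**Proof of Proposition 2.** Assume $h(p,q)\le D$.

*Far components.* For far $j$, we have $\psi^j\in\Psi(q,h_j)$. The statistic $\langle\psi^j,\mathbf e(x)-q\rangle$ has mean $h_j$ under $r_j$. By Lemma 2 at scale $h_j$, its mean under $p$ is at most $\sqrt{10Dh_j}\le h_j/4$. The same lemma bounds both error probabilities of the threshold $h_j/2$ by

$$2e^{-h_j/144}\le\varepsilon^2/K,$$

provided $c_0$ is large. So step 1 discards $p$-mass at most $\varepsilon$, and retains mass at most $\varepsilon$ from the far part of $\rho$. Every $\mathcal S'\in\mathcal F$ contained in the initial set thus satisfies

$$|\mu(\mathcal S')-\rho'(\mathcal S')|\le d+\varepsilon.\tag{10}$$

*Deletions.* Let $r$ be $p$ or a component of $\rho'$. For large $c_0$, Lemma 2 at scale $\lambda D$ gives

$$r(Z_{\mathbf X}\ge u)\le2e^{-u/12}\le\varepsilon^3u^{-3}\qquad(u\ge R,\ \mathbf X\in\mathcal X(q,D)).\tag{11}$$

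A deletion therefore costs $p$ at most $\varepsilon^2$ times the $\mu$-mass it removes. Since $\Lambda\le1/\varepsilon$, the final set satisfies $p(\mathcal S^c)\le2\varepsilon$.

Scores are at most $2M$, so each deletion removes $\mu$-mass at least $\varepsilon/(8M^3)$. This bounds the number of deletions. It also shows that all the sets used below belong to $\mathcal F$.

*Tails in every direction.* For the final set, define

$$I(\mathbf X)=\int_R^\infty2u\,\mu(\mathcal S\cap\{Z_{\mathbf X}>u\})\,du .$$

Write $F(\mathbf X)=\int_0^\infty2u\,(\mu-\rho')(\mathcal S\cap\{Z_{\mathbf X}>u\})\,du$. Use (10) for $u\le R$, and use (11) on $\rho'$ for $u>R$. This gives

$$|F(\mathbf X)-I(\mathbf X)|\le R^2(d+2\varepsilon)\qquad\text{for all }\mathbf X\in\mathcal X(q,D).$$

The last matrix found caused no deletion, so it has $I(\mathbf X)\le2\varepsilon/R\le\varepsilon$. It also maximizes $F$ to within $\varepsilon$. Hence

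$$I(\mathbf X)\le2R^2(d+3\varepsilon)\le2R^2(a+d)\qquad\text{for all }\mathbf X\in\mathcal X(q,D).\tag{12}$$

*The mean.* Fix $\psi\in\Psi(q,D)$ and put $Z=\langle\psi,\mathbf e(x)-q\rangle$. Since $\langle\psi,y-p\rangle=\int_{\mathcal S}Z\,d\nu-\mathbb E_pZ$,

$$|\langle\psi,y-p\rangle|\le\sum_\pm\int_0^\infty\big|\nu(\mathcal S\cap\{\pm Z>u\})-p(\pm Z>u)\big|\,du.\tag{13}$$

Each integrand is at most $\eta+2\varepsilon\le a$. Split the integrals at $U=R\sqrt{(a+d)/a}\ge R$. Beyond $U$, use $|\nu|\le\mu$, together with (11) and (12) for $\mathbf X=\psi\psi^\top$. The right side of (13) is then at most

$$2aU+R^2(a+d)/U+\varepsilon\le4R\sqrt{a(a+d)}=\alpha D.\qquad\square$$

**Proof of Proposition 3.** Assume $h(p,q)\le D$.

*A moment bound.* Put $s=2t$. We first show that

$$\mathbb E_p\langle\psi,\mathbf e(x)-q\rangle^{2s}\preceq(8sD)^{2s}=b^2.\tag{14}$$

Let $V_m$ be the sum of $p_i\psi_i^2$ over the coordinates of annotator $m$, and put $V=\sum_mV_m$. Inequality (8) gives $V\preceq4D$. The Cauchy–Schwarz inequality, which has a sum-of-squares proof, gives $\langle\psi,p-q\rangle^2\preceq10D^2$ as in Lemma 2.

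Jensen's inequality $(\mathbb E\phi)^{2s}\preceq\mathbb E\phi^{2s}$ holds for random linear forms $\phi$ in $\psi$. Indeed, the binary form $u^{2s}-v^{2s}-2sv^{2s-1}(u-v)$ is nonnegative, and is therefore a sum of squares. Substitute $u=\phi$ and $v=\mathbb E\phi$, and average.

Let $x'$ be an independent copy of $x\sim p$, and put $U_m=\psi_{m,x_m}-\psi_{m,x'_m}$. These variables are independent and symmetric. We have $U_m^2\preceq4$ and $\mathbb EU_m^2\preceq2V_m$, so $\mathbb EU_m^{2j}\preceq4^jV_m$ for $1\le j\le s$.

Expand $\mathbb E(\sum_mU_m)^{2s}$ according to which factors share an annotator. Only partitions into even blocks contribute, and there are at most $s^{2s}$ of them. A partition with $j\le s$ blocks contributes at most $4^sV^j\preceq(16D)^s$. Jensen's inequality now gives

$$\mathbb E_p\langle\psi,\mathbf e(x)-p\rangle^{2s}\preceq(4s)^{2s}D^s.$$

Combining this with the bound on the mean, through $(u+v)^{2s}\preceq2^{2s-1}(u^{2s}+v^{2s})$, proves (14).

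*Deletions.* Nonnegativity of $\tilde{\mathbb E}$ on squares gives $\tau(x)^2\le\tilde{\mathbb E}\langle\psi,\mathbf e(x)-q\rangle^{4t}$. By (14), $p(\tau\ge\theta)\le b^2/\theta^2$. A deletion thus costs $p$ at most $\varepsilon/\Lambda$ times the $\mu$-mass it removes, so $p(\mathcal S^c)\le\varepsilon$.

Also $\langle\psi,\mathbf e(x)-q\rangle^2\preceq4M^2$, so $\tau\le(2M)^{2t}$. Each deletion therefore removes $\mu$-mass at least $\Lambda M^{-4t}$, which bounds their number.

*The mean.* At termination,

$$\int_{\mathcal S}\tau\,d\mu\le\Lambda\int_0^\infty\min\{1,b^2/(\varepsilon\theta^2)\}\,d\theta=2\Lambda b/\sqrt\varepsilon.$$

By maximality, $\int_{\mathcal S}Z^{2t}d\mu$ obeys the same bound for every $Z$ in (13). Moreover, $\mathbb E_pZ^{2t}\le b$ by (14), and $\Lambda\ge1$. Each integrand in (13) is therefore at most

$$\min\{\eta+\varepsilon,\ 3\Lambda b\,\varepsilon^{-1/2}u^{-2t}\}.$$

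The inequality $\int_0^\infty\min\{a,cu^{-2t}\}\,du\le2a^{1-1/(2t)}c^{1/(2t)}$ completes the proof. □

**Proof of Theorem 1.** We treat the block $\mathcal B_1$; the other block is handled identically. Let $p_k$ be the law of its responses $x$ under class $k$ of $P$. Write $\mathbf W=\mathbf W_1$ and $\mathbf A=\mathbf A_1$. Let $\mathcal F$ be the family in Proposition 2 or 3, according to the filter.

*Uniform approximation.* Let $\hat Q$ be the empirical law of the corrupted responses, and put

$$\chi_v=\sup_{\mathcal S\in\mathcal F}|\hat Q(g_1=v,x\in\mathcal S)-P(g_1=v,x\in\mathcal S)|.$$

The family $\mathcal F(J,s)$ has VC dimension $O((ML+1)^sJ\log2J)$. On a family of VC dimension $V$, empirical probabilities are uniformly accurate to $O(\sqrt{V/N})$ in expectation [22].

For the stated sample sizes, sampling therefore contributes at most $\varepsilon$ to each of $\sum_v\chi_v$ and $|\underline{\hat T}-\underline T|_1$. This holds for both blocks with probability at least $0.995$. The replacements and the difference $Q-P$ each contribute at most $2\varepsilon$. From now on we thus have

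$$\sum_v\chi_v\le5\varepsilon,\qquad|\underline{\hat T}-\underline T|_1\le5\varepsilon.$$

These bounds are uniform, so the data may be reused throughout.

*Signed data.* Put $E=225\kappa^6\varepsilon$ and

$$\zeta_k=\sup_{\mathcal S\in\mathcal F}\Big|\sum_vW(k,v)\hat Q(g_1=v,x\in\mathcal S)-\pi_kp_k(\mathcal S)\Big|.$$

Conditional independence gives $P(g_1=v,x\in\mathcal S)=\sum_jA(v,j)\pi_jp_j(\mathcal S)$. Hence, by Proposition 1,

$$\sum_k\zeta_k\le\kappa\sum_v\chi_v+|(\mathbf W\mathbf A-\mathbf I)\boldsymbol\Pi|_1\le E.\tag{15}$$

Proposition 1 for $\mathbf W_2$ similarly gives $|\hat{\boldsymbol\Theta}-\mathbf A\boldsymbol\Pi|_1\le E$.

Taking $\mathcal S$ to be the whole space shows that $|w_k-\pi_k|\le\zeta_k$. For an active class, the signed measure $\nu_k$ passed to Alg. 1 therefore satisfies $\|\nu_k-p_k\|_{\mathcal F}\le\eta_k:=2\zeta_k/w_k$. Let $\mu_k$ be the corresponding positive measure, let $\Lambda_k$ be its mass, and put $a_k=\eta_k+3\varepsilon$. Since $\|\mathbf W\|_{1\to1}\le\kappa$,

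$$\sum_{\rm active}w_k\Lambda_k\le\kappa,\qquad\sum_{\rm active}w_ka_k\le2E+3\kappa\varepsilon\le3E.\tag{16}$$

Since $|\hat{\boldsymbol\Theta}|_1\le\kappa$, the inactive classes satisfy $\sum w_k^+\le\varepsilon(\kappa+\kappa^2)\le E$.

Let $\Delta=\sum_k\pi_kd_{\rm TV}(r_k,p_k)$ before a pass, and let $\Delta'$ be its value afterward. If the filter for class $k$ is $\alpha_k$-accurate, Lemma 3 gives

$$\Delta'\le2E+12\sum_{\rm active}w_k\alpha_k.\tag{17}$$

*Filter A.* Let $d_k$ be the $\mathcal F$-distance between $\mu_k$ and its reference. On a set $\mathcal S$, their difference equals

$$\frac1{w_k}\sum_v|W(k,v)|\Big(\hat Q(g_1=v,x\in\mathcal S)-\sum_j\hat\Theta(v,j)r_j(\mathcal S)\Big).$$

Consequently,

$$\sum_{\rm active}w_kd_k\le\kappa\Big(\sum_v\chi_v+|\hat{\boldsymbol\Theta}-\mathbf A\boldsymbol\Pi|_1+\Delta\Big)\le\kappa(2E+\Delta).$$

Proposition 2, (16), (17) and the Cauchy–Schwarz inequality yield

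$$\Delta'\le2E+384\lambda\sqrt{3E\kappa(5E+\Delta)}\le\Delta/2+C\kappa\lambda^2E.$$

Initially $\Delta\le1$. After $\lceil\log_2(1/\varepsilon)\rceil$ passes, $\Delta\le C\kappa^7\varepsilon\log^2(K/\varepsilon)$.

*Filter B.* Proposition 3, (16), (17) and Hölder's inequality yield

$$\Delta'\le2E+Ct(\kappa/\sqrt\varepsilon)^{1/(2t)}(3E)^{1-1/(2t)}\le C\kappa^6t\,\varepsilon^{1-1/t}.$$

*Assembly.* By (15), $|\hat{\boldsymbol\pi}-\boldsymbol\pi|_1\le2E$. Given the class, both $P$ and $\hat P$ factor over the two blocks. Thus $d_{\rm TV}(\hat P,P)$ is at most $E$ plus the final errors of the two blocks. Appendix A accounts for the running time and the remaining failure probability. □

**Proof of Corollary 1.** The errors of any classifier under $Q$ and under $\hat P$ differ by at most $d_{\rm TV}(Q,\hat P)$. The rule $\hat y$ is optimal under $\hat P$. Its excess error under $Q$ is therefore at most $2\varepsilon+2d_{\rm TV}(\hat P,P)$. □

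**Proof of Theorem 2.** Use labels $\pm1$ with equal priors. For $s\in[-1,1]$, define a model $P_s$ as follows. Three annotators, which serve as the committees, are correct with probability $3/4$. Of the others, $n$ are correct with probability $(1+s)/2$, and $n$ with probability $(1-s)/2$. As2 holds with $\kappa=2$. If $s\neq0$, then $n+3$ annotators are better than random.

Put $s_0=\sqrt{\log(1/\varepsilon)/n}$. Take a majority vote of the last $2n$ annotators after reversing those that are worse than random. Hoeffding's inequality gives $P_e^*(P_{\pm s_0})\le e^{-ns_0^2}=\varepsilon$. Every law within distance $\varepsilon$ of either model thus has Bayes error at most $2\varepsilon$.

(a) Under $P_s$, the probability of any response pattern of $\ell$ annotators is a polynomial in $s$ of degree at most $\ell$. Bernstein's inequality for polynomials $u$ of that degree states that

$$|u'(s)|\le\ell(1-s^2)^{-1/2}\max_{[-1,1]}|u|.$$

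The functional $u\mapsto u(s_0)-u(-s_0)$ therefore has norm at most $2\ell\arcsin s_0\le4\ell s_0$. It vanishes on constants. By the Hahn–Banach and Riesz representation theorems, there are probability measures $\sigma_\pm$ on $[-1,1]$ and a number $a\le2\ell s_0\le\varepsilon$ such that

$$u(s_0)+a\int u\,d\sigma_+=u(-s_0)+a\int u\,d\sigma_-$$

for all these polynomials. The laws

$$Q_\pm=\frac1{1+a}\Big(P_{\pm s_0}+a\int P_s\,d\sigma_\pm(s)\Big)$$

have the same order-$\ell$ marginals, and $d_{\rm TV}(Q_\pm,P_{\pm s_0})\le\varepsilon$.

Under $(P_{s_0}+P_{-s_0})/2$, the last $2n$ responses are independent of $(Y,f_1,f_2,f_3)$. The Bayes rule for this average is the majority of the first three annotators, whose error is $5/32$. Passing to $Q_\pm$ changes errors by at most $\varepsilon$.

(b) Let $Q$ follow $P_{s_0}$ with probability $1-\varepsilon$. Otherwise, let it output label $+1$ and the response vector $\mathbf 1$. Let $G$ be the response law of $P_{s_0}$, let $U$ be uniform, and let $G^*$ be the response law of a likelihood maximizer. Convexity of relative entropy gives

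$${\rm KL}(G\|U)\le3\log2+2ns_0^2=3\log2+2\log(1/\varepsilon).$$

Comparing $G^*$ with the two-class competitor $(U+\delta_{\mathbf 1})/2$ gives

$$(1-\varepsilon){\rm KL}(G\|G^*)+\varepsilon\log\frac1{G^*(\mathbf 1)}\le{\rm KL}(G\|U)+\log2.$$

So ${\rm KL}(G\|G^*)\le c$ and $G^*(\mathbf 1)\ge e^{-c}$, where $c$ depends only on $\varepsilon$. Some fitted class $k$ then gives $\mathbf 1$ conditional probability at least $e^{-c}$. Its expected number of responses equal to $-1$ is at most $c$.

Let $\mathcal T$ be the event that at least $M/4$ responses equal $-1$. Then $G(\mathcal T)\to1$. Let $\mathcal T'\subset\mathcal T$ be the part on which the fitted MAP rule selects $k$. There the fitted posterior of $k$ is at least $1/2$, so Markov's inequality gives $G^*(\mathcal T')\le8c/M$. By data processing, for large $M$,

$$G(\mathcal T')\le\frac{c+\log2}{\log(M/(8c))}\to0.$$

Under $P_{s_0}$, the fitted rule thus selects a single class with probability tending to one. Its error under $Q$ is at least $(1-\varepsilon)/2-o(1)$. □
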